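# Multi-Armed Bandits with Unknown Metric Movement Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the non-stochastic Multi-Armed Bandit problem with metric movement costs when the metric is unknown, so that the learner finds out about a distance only by paying for it. For a known metric of covering complexity $\mathcal C$ on $k$ actions, Koren, Livni and Mansour showed that the minimax regret is $\widetilde\Theta(\mathcal C^{1/3}T^{2/3}+\sqrt{kT})$. We determine the minimax regret for an unknown metric, up to logarithmic factors, as a function of its covering numbers. In terms of $\mathcal C$ alone, the rate gains a term $k\mathcal C$ if the learner sees her loss and her movement cost separately, and a term $\mathcal C^{1/7}k^{3/7}T^{4/7}$ if she sees only their sum. In both cases it is capped at $k^{1/3}T^{2/3}$. Our algorithms are efficient and need no information about the metric. For metrics of bounded doubling dimension, we show that the known-metric rate is attainable up to a factor $k^{o(1)}$ and logarithms, even from the sums alone.

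## 1 Introduction

In the Multi-Armed Bandit (MAB) problem, a learner repeatedly picks one of $k$ actions, observes only the loss of that action, and competes with the best fixed action. When changing actions is expensive, it is natural to charge her also for the distance between consecutive choices. Koren, Livni and Mansour [13] solved this problem for every finite metric. They showed that the regret is governed by the *covering complexity* $\mathcal C=\sup_r rN_r$, where $N_r$ is the number of balls of radius $r$ needed to cover the actions.

Their algorithm starts by building a tree from the full table of distances. Often no such table exists. Consider a service that chooses among $k$ configurations. The delay caused by a reconfiguration is discovered by performing it. Moreover, the service may record only its total delay, without knowing how much of it the reconfiguration caused. We therefore ask: *what does it cost not to know the metric?*

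We consider two kinds of feedback. Under *itemized* feedback the learner sees the loss and the movement cost of each round. Under *aggregate* feedback she sees only their sum. She can always treat every distance as $1$ and obtain regret $\widetilde O(k^{1/3}T^{2/3})$ [1]. To our knowledge this was the best available guarantee in general.

Our main result is a tight characterization for both kinds of feedback. Over metrics of covering complexity at most $C$, the minimax regret is, up to logarithmic factors, the smaller of $k^{1/3}T^{2/3}$ and the following rate.

| Setting | Rate |
|---|---|
| Known metric [13] | $C^{1/3}T^{2/3}+\sqrt{kT}$ |
| Unknown metric, itemized feedback | $C^{1/3}T^{2/3}+\sqrt{kT}+kC$ |
| Unknown metric, aggregate feedback | $C^{1/3}T^{2/3}+C^{1/7}k^{3/7}T^{4/7}$ |

For intuition, suppose the actions form $N=C/r$ hidden clusters at mutual distance $r$. Ignoring the clusters costs $(kr)^{1/3}T^{2/3}$. Finding them takes about $kN$ comparisons. Under itemized feedback a comparison costs $r$, for a total of $kC$. Under aggregate feedback the adversary can mask distances with noise, so a comparison takes $1/r^2$ moves and the total is $kC/r^2$. Balancing this against the cost of ignoring the clusters gives the exponent $4/7$.

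These hard instances have large doubling dimension, and some such feature is necessary. We show that if the actions lie at unknown positions on a line, or in any space of bounded doubling dimension, the price of ignorance is subpolynomial.

The main obstacle for the upper bounds is that measuring a distance means playing both of its endpoints, which may have large losses. Our algorithms therefore measure only among the actions that an exponential-weights learner wants to play at that moment, a set that the adversary influences. We reduce the bandit problem to touring such changing sets in an unknown metric. With noisy measurements we tour optimistically, after adding an artificial penalty that discourages trying too many pairs. With exact measurements we show that whenever the tour is too long, cheap random probes discover many shortcuts, and that few shortcuts can be discovered in total.

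### 1.1 Related Work

Unit switching costs can be handled by playing in blocks [1]. Dekel, Ding, Koren and Peres [8] proved a nearly matching lower bound, and Gan [10] determined the logarithmic factors. Metric movement costs were studied in [12] for the interval and in [13] in general. In all of these works the movement costs are known. Bhuyan, Mukherjee and Wierman [4] learn an unknown quadratic loss under a known movement cost.

Traversing a batch of actions along a short path is used for stochastic bandits with known costs by Simchi-Levi and Xu [17] and by Chen and Al Kontar [7]. Our reduction combines this idea with batched Exp3 [2, 9] and a random rotation of the tour. The use of optimistic edge lengths follows the literature on combinatorial semi-bandits [14].

Our lower bound combines the multi-scale noise of [8] with the difficulty of clustering from pairwise queries, studied by Mazumdar and Saha [15]. Since the learner is not required to recover the clusters, we argue directly that she cannot make cheap moves at a typical action.

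We also use four tools from graph algorithms: the analysis of nearest-neighbor tours [16], random partitions [6], ball growing [3], and the sparsity of parallel greedy spanners [11, 5].

## 2 Problem Setup and Background

### 2.1 Bandits with Unknown Movement Costs

Let $K=\{1,\dots,k\}$, where $2\le k\le T$. An oblivious adversary fixes a metric $\Delta$ on $K$ with values in $[0,1]$, and losses $\ell_1,\dots,\ell_T:K\to[0,1]$. The learner knows only $k$ and $T$. In round $t$ she picks $i_t\in K$, possibly at random. With the convention $i_0=i_1$, her regret is

$$
\mathrm{Regret}(\ell_{1:T},\Delta)=\mathbb E\Big[\sum_{t=1}^T\big(\ell_t(i_t)+\Delta(i_{t-1},i_t)\big)\Big]-\min_{i\in K}\sum_{t=1}^T\ell_t(i).
$$

Under **itemized** feedback ($\mathrm{it}$) she observes both $\ell_t(i_t)$ and $\Delta(i_{t-1},i_t)$. Under **aggregate** feedback ($\mathrm{ag}$) she observes only $y_t=\ell_t(i_t)+\Delta(i_{t-1},i_t)$.

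Tildes hide factors polylogarithmic in $T$, and *efficient* means polynomial time in $k$ and $T$. We write $h=\lceil\log_2k\rceil+1$, so that $\sum_{n\le k}1/n\le h$.

### 2.2 Basic Definitions in Metric Spaces

The *covering number* $N_r=N_r(\Delta)$ is the least number of closed balls of radius $r$, centered in $K$, that cover $K$. The *covering complexity* is $\mathcal C=\mathcal C(\Delta)=\sup_{0<r<1}rN_r$, which lies in $[1,k]$. The metric has *doubling dimension* at most $d$ if every ball can be covered by $2^d$ balls of half its radius. Put

$$R^{\rm kn}(\Delta)=\max\{\mathcal C^{1/3}T^{2/3},\sqrt{kT}\}.$$

**Theorem 1** (Koren, Livni and Mansour [13]). *If $\Delta$ has diameter $1$ and is known to the learner, the minimax regret is $\widetilde\Theta(R^{\rm kn}(\Delta))$.*

We also use the lower bound $\Omega(\sqrt{kT})$, which holds even without movement costs [2].

## 3 Main Results

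### 3.1 General Metric Spaces

For $\mathsf f\in\{\mathrm{it},\mathrm{ag}\}$ define

$$
R^{\mathsf f}(\Delta)=\max\Big\{R^{\rm kn}(\Delta),\ \sup_{0<r<1}\min\big\{(kr)^{1/3}T^{2/3},\,G^{\mathsf f}(r)\big\}\Big\},
$$

where

$$G^{\rm it}(r)=krN_r,\qquad G^{\rm ag}(r)=N_r^{1/4}\sqrt{kT}.$$

**Theorem 2** (Upper Bound). *For each feedback model $\mathsf f$ there is an efficient algorithm, given only $k$ and $T$, such that for every metric $\Delta$ and every loss sequence,*
$$\mathrm{Regret}(\ell_{1:T},\Delta)=\widetilde O(R^{\mathsf f}(\Delta)).$$

**Theorem 3** (Lower Bound). *Let $\Delta$ be any metric on $K$ of diameter $1$. For every algorithm with feedback $\mathsf f$, even one designed for $\Delta$, there are a metric $\Delta'$ with $N_r(\Delta')\le N_r(\Delta)$ for all $r>0$ and a loss sequence such that*
$$\mathrm{Regret}(\ell_{1:T},\Delta')=\widetilde\Omega(R^{\mathsf f}(\Delta)).$$

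Thus a single algorithm is optimal, up to logarithmic factors, for every profile of covering numbers. The lower bound has to range over a class of metrics, since any one metric could be built into the algorithm.

**Corollary 4.** *Let $2\le C\le k$. Over metrics with $\mathcal C(\Delta)\le C$, the minimax regret is*
$$\widetilde\Theta\big(\min\{k^{1/3}T^{2/3},\ C^{1/3}T^{2/3}+\sqrt{kT}+kC\}\big)$$
*under itemized feedback, and*
$$\widetilde\Theta\big(\min\{k^{1/3}T^{2/3},\ C^{1/3}T^{2/3}+C^{1/7}k^{3/7}T^{4/7}\}\big)$$
*under aggregate feedback.*

Theorem 3 and Corollary 4 are proved in Appendix A. As an example, take $C=\sqrt k$ and itemized feedback. The regret stays at $\widetilde\Theta(k^{3/2})$ throughout $k^{7/4}\le T\le k^2$, while the known-metric regret grows from $k^{11/8}$ to $k^{3/2}$.

### 3.2 Doubling Metric Spaces

**Theorem 5.** *There is an efficient algorithm with aggregate feedback, given only $k$ and $T$, such that for every $d\ge1$, every metric $\Delta$ of doubling dimension at most $d$ and every loss sequence,*
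$$\mathrm{Regret}(\ell_{1:T},\Delta)\le 2^{O(d\sqrt{\log k})}\cdot\widetilde O(R^{\rm kn}(\Delta)).$$

Consider $k=T^{1/3}$ evenly spaced points of $[0,1]$, the discretization used in [12], under aggregate feedback. If only their order is hidden, the regret is $T^{2/3+o(1)}$, as for a known metric. Over all metrics with no larger covering numbers it is $\widetilde\Theta(T^{5/7})$. Treating all distances as $1$ gives $T^{7/9}$.

We do not know whether the factor in Theorem 5 can be made polylogarithmic for fixed $d$.

## 4 Algorithms

We first reduce the bandit problem to a routing problem that involves no losses. We then give a router for each feedback model, and one for doubling metrics.

### 4.1 From Bandits to Routing: The Rotating Tour Algorithm

Given a *target* $R\ge\max\{T^{2/3},\sqrt{kT}\}$, set

$$m=T^2/R^2,\qquad X=R^3/T^2,\qquad \mu=k/R.$$

Here $m$ bounds the number of tours and $X$ is the length we can afford for each. Note that $mX=R$, $X\ge1$, $\mu k\le X$ and $km\le T$.

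A **router** receives $R$ and operates for at most $m$ stages. Each stage has four steps.

1. The router is given a nonempty set $S\subseteq K$.
2. It outputs a path visiting each element of $S$ once, and a set of *probes*. These are pairs in $S$, with each action in at most two probes.
3. It receives an observation for each probe $\{i,j\}$. An *exact* observation equals $\Delta(i,j)$. A *noisy* observation lies in $[-2,4]$ and has mean $\Delta(i,j)$, conditionally on everything before this step.
4. It outputs a nonnegative *report*.

The set $S$, and the decision to stop, may depend on all earlier outputs and observations. The *cost* of a stage is the $\Delta$-length of the path plus that of the probes, and is at most $2k$. Stages with $|S|=1$ have cost and report $0$, and we ignore them.

**Definition 6.** A router is *$(\Lambda,R^*)$-good* for $\Delta$ if:

- (i) for every target, with probability at least $1-1/T$ every report is at least the cost of its stage;
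- (ii) for every target $R\ge R^*$, the expected sum of the reports is at most $\Lambda R$.

Algorithm 1 samples a batch of actions, lets the router order them, and plays the resulting tour from a random starting point.

> **Algorithm 1: Rotating Tour.** Input: a router and $\Lambda\ge1$.
>
> Run phases with targets $R=2^j\max\{T^{2/3},\sqrt{kT}\}$, $j=0,1,\dots$ Start each phase with a fresh router, $p$ uniform on $K$, $b=\lceil R^2/T\rceil$ and $\eta=R/T$. Repeat the following *block* until the reports of the phase sum to more than $4\Lambda R$. If fewer than $8b+1$ rounds remain, stay at the current action until the end instead.
>
> 1. Draw $b$ independent samples from $p$, and let $n_i$ count those equal to $i$. Give $S=\{i:n_i>0\}$ to the router.
> 2. For each probe $\{i,j\}$ with $i<j$, draw a uniform sign $\xi$. The *gadget* of the probe is the word $iijji$ if $\xi=1$ and $ijjii$ if $\xi=-1$.
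> 3. For each $i$ along the path, write a run of copies of $i$ followed by the gadgets that begin with $i$. Choose the run lengths so that each $i$ occurs $8n_i$ times in the whole word $v_1\cdots v_{8b}$. *Mark* the last $n_i$ letters of the run of $i$.
> 4. Draw $u$ uniformly from $\{1,\dots,8b\}$ and play $v_u,v_{u+1},\dots,v_{u+8b}$, with indices modulo $8b$. Discard the feedback of the first of these rounds.
> 5. For each probe, give the router the observed distance (itemized feedback), or $2\xi y_t$ with $t$ the round of the gadget's third letter (aggregate feedback).
> 6. Let $\tilde\ell(i)$ be the sum of $y_t$ over the marked copies of $i$, divided by $bp(i)$. Update $p(i)\propto p(i)e^{-\eta\tilde\ell(i)}$.

An action occurs at most six times in gadgets. Its run therefore has length at least $8n_i-6\ge n_i+1$, so Step 3 is well defined.

**Theorem 7.** *If the router is $(\Lambda,R^*)$-good for $\Delta$, with $R^*\ge\max\{T^{2/3},\sqrt{kT}\}$, then Algorithm 1 has regret $O((\Lambda+\log k)R^*)$. It supplies the router with exact observations under itemized feedback and noisy observations under aggregate feedback.*

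The proof is in Appendix B.

Two facts will be used in constructing routers. First, $R\ge R^{\rm kn}(\Delta)$ implies $\mathcal C\le X$. If moreover $R\ge R^{\mathsf f}(\Delta)$ and $X/k<\epsilon<1$, then $(k\epsilon)^{1/3}T^{2/3}>R$, and so $G^{\mathsf f}(\epsilon)\le R$. That is,

$$
N_\epsilon\le\frac1{\mu\epsilon}\quad(\mathsf f=\mathrm{it}),\qquad\qquad N_\epsilon\le\frac X{\mu k}\quad(\mathsf f=\mathrm{ag}).\tag{1}
$$

The second fact follows the argument of [16] and needs no triangle inequality.

**Lemma 8.** *Let $w$ be a symmetric nonnegative function on the pairs of $S$, where $|S|\ge2$. Consider a nearest-neighbor path, which always moves to the $w$-closest unvisited point. One can efficiently find a value $r$ of $w$ and a set $P\subseteq S$ such that $w\ge r$ on all pairs of $P$ and the path has $w$-length at most $hr|P|$.*

*Proof.* Let $a_1\ge a_2\ge\cdots$ be the step lengths. Let $P_j$ consist of the starting points of the $j$ longest steps and the last point of the path. For any two points of $P_j$, the later was available when the path left the earlier, so their $w$-value is at least $a_j$. Choose $j$ maximizing $(j+1)a_j$, and put $r=a_j$ and $P=P_j$. Then $a_n\le r|P|/(n+1)$ for every $n$, and summing gives the claim. ∎

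### 4.2 General Metrics with Aggregate Feedback

For a pair $e$ with $n$ earlier noisy observations of average $\bar x$, let

$$\beta(e)=\sqrt{72\ln T/n},\qquad\underline\Delta(e)=\max\{0,\bar x-\beta(e)\}.$$

When $n=0$, let $\beta(e)=\infty$ and $\underline\Delta(e)=0$. For each pair and each $n$, the Azuma–Hoeffding inequality bounds the probability that $|\bar x-\Delta(e)|>\beta(e)$ by $2T^{-4}$. Hence, with probability at least $1-1/T$,

$$\underline\Delta\le\Delta\le\underline\Delta+2\beta\quad\text{for all pairs at all stages.}\tag{2}$$

A purely optimistic router might spend a long time measuring all $\binom k2$ pairs. To prevent this, we add a penalty based on the *names* $1,\dots,k$ of the actions, although these have no relation to the metric:

$$w(i,j)=\underline\Delta(i,j)+\mu|i-j|.$$

The router outputs a nearest-neighbor path for $w$ and probes every edge of it. It reports $2\sum_e\min\{1,\underline\Delta(e)+2\beta(e)\}$, where the sum is over the path and uses the values at the start of the stage.

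**Lemma 9.** *With noisy observations, this router is $(O(\log^3T),R^{\rm ag}(\Delta))$-good for every $\Delta$.*

*Proof.* Property (i) follows from (2). Let $R\ge R^{\rm ag}(\Delta)$. The reports always sum to at most $2km\le2T$, so the failure of (2) contributes at most $2$ to their expectation. Assume (2).

We claim that the output of Lemma 8 satisfies $r|P|\le6X$. This is clear if $r\le4X/k$. Otherwise, cover $K$ by $N_{r/4}$ balls of radius $r/4$. Two points $i,j\in P$ in one ball have $\mu|i-j|\ge r/2$, so a ball holds at most $1+2\mu k/r$ points of $P$. Thus

$$r|P|\le rN_{r/4}+2\mu kN_{r/4}.$$

If $r<4$, this is at most $4\mathcal C+2X\le6X$ by (1). If $r\ge4$, then $N_{r/4}=1$ and $r\le1+\mu k$, so it is at most $4X$. This proves the claim. The paths of all stages therefore have total $w$-length at most $6hXm=6hR$.

Put $\gamma=\min\{1,2\beta\}$. Since $\gamma\le a+\gamma^2/a$ for every $a>0$,

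$$\min\{1,\underline\Delta(i,j)+2\beta(i,j)\}\le w(i,j)+\frac{\gamma(i,j)^2}{\mu|i-j|}.$$

Each use of a pair yields a new observation, so $\gamma(i,j)^2$ sums to $O(\log^2T)$ over its uses. Finally,

$$\sum_{i<j}\frac1{\mu|i-j|}\le\frac{hk}\mu=hR.$$

The reports therefore sum to $O(hR\log^2T)$. ∎

### 4.3 General Metrics with Itemized Feedback

The two remaining routers share a template. They maintain a *map*, which is a metric $\hat\Delta\le1$ intended to bound $\Delta$ from above. At each stage they do the following.

1. Output a nearest-neighbor path for $\hat\Delta$. Obtain $r$ and $P$ from Lemma 8, and write $W=r|P|$.
2. Draw a *scale* $\rho$ uniformly from the $h$ values $1,\frac12,\dots,2^{1-h}$.
3. Choose a matching in $P$, and probe each of its edges with probability $\min\{1,r/\rho\}$.
4. Report the total length of the path and the probes, measured by the map at the start of the stage.

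Call a stage *heavy* if $W\ge128hX$. The other stages contribute at most $128hR$ to $\sum W$. At a heavy stage the map must greatly overestimate many distances.

**Lemma 10.** *Suppose $\mathcal C\le X$. At a heavy stage there are a scale $\rho\ge r$ and at least $|P|/(4h)$ disjoint pairs in $P$, called* twins, *each satisfying*
$$\Delta\le\rho/(32h)\qquad\text{and}\qquad\rho/2<\hat\Delta\le\rho.$$

*Proof.* Cover $K$ by at most $64h\mathcal C/r\le|P|/2$ balls of radius $r/(64h)$. Assign each point of $P$ to a ball containing it, and pair up points within each ball. This gives at least $|P|/4$ disjoint pairs with $\Delta\le r/(32h)$. Their map distances lie in $[r,1]$, and $r\ge W/k>1/k$. So one of the $h$ intervals $(\rho/2,\rho]$ contains at least a $1/h$ fraction of these distances. ∎

The triangle inequality gives the following observation.

> $(*)$ If several twins all meet one $\Delta$-ball of radius $\rho/(64h)$, then any two of their points have $\Delta\le3\rho/(32h)$.

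For exact observations we complete the template as follows. The map is the shortest-path metric of the complete graph in which probed pairs have their true length and all other pairs have length $1$. Thus $\hat\Delta\ge\Delta$.

To choose the matching, we partition $P$ as in [6]. Draw $\theta$ uniformly from $[0,2h\rho]$ and order $P$ at random. Assign each point to the first point of $P$ within map distance $\theta$ of it. Points with the same assignment form a *cell*. In each cell, take a uniformly random maximum matching.

The analysis uses the following result.

**Theorem 11** (Bodwin, Haeupler, Hershkowitz and Tan [5, Theorem 1.3]). *Let $s\ge2$, and let $M_1,M_2,\dots$ be matchings on $k$ vertices. Suppose that the endpoints of each edge of $M_t$ are more than $s$ hops apart in $M_1\cup\dots\cup M_{t-1}$. Then the union of the matchings has $O(sk^{1+2/s})$ edges.*

**Lemma 12.** *With exact observations, this router is $(O(h^7),R^{\rm it}(\Delta))$-good for every $\Delta$.*

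*Proof.* Property (i) holds because $\hat\Delta\ge\Delta$. Cells have map diameter at most $4h\rho$, so the expected report of a stage is at most

$$hW+\frac{|P|}2\cdot\frac r\rho\cdot4h\rho=3hW.$$

It remains to show that $\mathbb E\sum_{\rm heavy}W=O(h^6R)$ when $R\ge R^{\rm it}(\Delta)$.

*There are few shortcuts in total.* Call a probe made at scale $\rho$ a *shortcut* if $\Delta\le\rho/(8h)$ while $\hat\Delta>\rho/4$ at the start of its stage. The shortcuts of one stage form a matching. The endpoints of a shortcut cannot be joined by $2h$ or fewer earlier shortcuts of the same scale, since that would give $\hat\Delta\le\rho/4$. Theorem 11 with $s=2h$, applied to each scale, shows that there are always $O(h^2k)$ shortcuts in total.

*A heavy stage finds many shortcuts.* Fix a heavy stage. With probability $1/h$ the router draws the scale $\rho$ of Lemma 10. Condition on this.

Each twin $\{x,y\}$ lies within a cell with probability at least $1/2$. To see this, list the points $u\in P$ by increasing map distance to $\{x,y\}$. The twin is separated only if the first point to capture either of $x,y$ captures just one. For the $n$-th point $u$ of the list, this requires that $\theta$ lie between $\hat\Delta(u,x)$ and $\hat\Delta(u,y)$, and that $u$ precede the previous $n-1$ points in the random order. This has probability at most $1/(2hn)$, and the sum over $n$ is at most $1/2$.

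Since $\rho\ge r\ge128hX/k$, inequality (1) lets us cover $K$ by $N\le64h/(\mu\rho)$ balls of $\Delta$-radius $\rho/(64h)$. Color each twin by one ball that it meets. Let $a_{D,c}$ count the twins of color $c$ that lie within cell $D$. Then $\mathbb E\sum_{D,c}a_{D,c}\ge|P|/(8h)$.

Fix $D$ and $c$. By the triangle inequality, each of the $2a_{D,c}$ points of these twins is at map distance more than $\rho/4$ from at least one point of each of the $a_{D,c}$ twins. Together with $(*)$, this gives at least $a_{D,c}^2$ pairs that would be shortcuts if probed. Each pair in $D$ is probed with probability at least $r/(\rho|D|)$. By Cauchy–Schwarz,

$$\sum_{D,c}\frac{a_{D,c}^2}{|D|}\ge\frac{\big(\sum_{D,c}a_{D,c}\big)^2}{N|P|}.$$

Applying Jensen's inequality and removing the conditioning, the expected number of shortcuts in the stage is at least

$$\frac1h\cdot\frac r\rho\cdot\frac{(|P|/8h)^2}{N|P|}\ \ge\ \frac{\mu W}{2^{12}h^4}.$$

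Comparing the two counts gives $\mathbb E\sum_{\rm heavy}W=O(h^6k/\mu)=O(h^6R)$. ∎

*Proof of Theorem 2.* Apply Theorem 7 with Lemma 9 or Lemma 12. In both cases $\Lambda$ depends only on $k$ and $T$, and all steps take polynomial time. ∎

### 4.4 Doubling Metrics

With noisy observations a pair must be probed many times before it improves the map. We therefore draw the probes from a slowly growing list of pairs.

Use the template of Section 4.3. Give each pair the smallest value of $\min\{1,\underline\Delta+2\beta\}$ seen so far, and let $\hat\Delta$ be the resulting shortest-path metric. Its balls $\hat B(i,\cdot)$ only grow. As long as (2) holds, $\Delta\le\hat\Delta\le\Delta+2\beta$.

Let $A=\lceil\sqrt h\rceil$. For each scale $\rho$, each radius $\theta\in\{\rho,7\rho,\dots,7^{A-1}\rho\}$ and each ordered pair $i\ne j$, draw an independent uniform variable $U_{\rho,\theta}(i,j)\in[0,1]$. At the start of every stage, declare $\{i,j\}$ permanently *$\rho$-open* if, for some $\theta$,

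$$j\in\hat B(i,6\theta)\qquad\text{and}\qquad U_{\rho,\theta}(i,j)\le\frac{\rho}{\mu\,|\hat B(i,6\theta)|}.\tag{3}$$

A $\rho$-open pair is *active* while $2\beta>\rho/(32h)$. In Step 3, take any maximal matching of active $\rho$-open pairs in $P$.

*Proof of Theorem 5.* We show that this router is $(O(7^A\log^8T),R^*)$-good for

$$R^*=\max\{\mathcal C^{1/3}T^{2/3},\ 2^{cdA}(\ln T)^{1/4}\sqrt{kT}\},$$

where $c$ is a large absolute constant. Theorem 7 then gives the result. Property (i) follows from (2). Every $\rho$-open pair has map length at most $7^A\rho$, so the expected report of a stage is at most $(h+7^A)W\le2\cdot7^AW$. It suffices to prove that $\mathbb E\sum W=O(R\log^8T)$ for $R\ge R^*$.

*There are few probes in total.* Since balls only grow, test (3) succeeds when $j$ first belongs to the ball or never. Until then $U_{\rho,\theta}(i,j)$ has had no effect on the run. The $n$-th point to enter a ball passes the test with probability at most $\rho/(\mu n)$. So the expected number of $\rho$-open pairs is at most $Ahk\rho/\mu=Ah\rho R$.

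Each such pair is probed $O(h^2\log T/\rho^2)$ times at scale $\rho$. Give a probe at scale $\rho$ the *weight* $\rho$. Summing over scales, the expected total weight is $O(Ah^4R\log T)$.

*Regular stages.* With probability at least $1-1/T$, the following holds.

> $(**)$ For all $\rho,\theta$, all $g\ge1$ and all disjoint $I,J\subseteq K$ of size $g$, some $(i,j)\in I\times J$ has $U_{\rho,\theta}(i,j)\le6\ln T/g$.

Indeed, the failure probability is at most $hA\sum_{g\ge1}k^{2g}T^{-6g}\le1/T$. Call a stage *regular* if $(**)$ holds and (2) has held up to its start. Irregular stages contribute at most $km\cdot2/T\le2$ to $\mathbb E\sum W$.

We claim that at a regular heavy stage, for the scale $\rho$ of Lemma 10, the matching has at least $|P|/(16h)$ edges. Given the claim, the expected weight of such a stage is at least $W/(16h^2)$, and the required bound on $\mathbb E\sum W$ follows.

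*Proof of the claim.* Suppose the matching is smaller. Then at least $|P|/(8h)$ twins are untouched by it. By maximality, their points span no active $\rho$-open pair.

Choose a representative $i$ in each untouched twin. Since $2^{A^2}>k$, some radius $\theta$ satisfies $|\hat B(i,7\theta)|\le2^A|\hat B(i,\theta)|$. Let $n$ be the power of two with $n\le|\hat B(i,\theta)|<2n$. At least $|P|/(8Ah^2)$ representatives share the same $\theta$ and $n$.

A maximal disjoint subfamily of their balls $\hat B(i,\theta)$ has at most $k/n$ members. Hence at least an $n/k$ fraction of these representatives lie within map distance $2\theta$ of one point, and so within true distance $2\theta$ of it. By the doubling property, that true ball is covered by $2^{O(dA)}$ balls of radius $\rho/(64h)$. The most populated one gives

$$s\ge2^{-O(dA)}\,n|P|/k$$

twins to which $(*)$ applies. Let $V$ be the set of their $2s$ points.

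The map diameter of $V$ is at most $4\theta+2\rho\le6\theta$. For $v\in V$ with representative $i$ we have $\hat B(v,6\theta)\subseteq\hat B(i,7\theta)$, which has at most $2^{A+1}n$ points. So a pair in $V$ is $\rho$-open whenever its variable $U_{\rho,\theta}$ is at most $\pi=\rho/(2^{A+1}\mu n)$. Since $\rho|P|\ge W\ge X$,

$$s\pi\ge2^{-O(dA)}\frac X{\mu k}=2^{-O(dA)}\frac{R^4}{(kT)^2}\ge18\ln T$$

for large enough $c$. Let $\Gamma$ be the graph of $\rho$-open pairs on $V$. By $(**)$, any two disjoint subsets of $V$ of size at least $s/3$ are joined by an edge of $\Gamma$.

No edge of $\Gamma$ is active, so by $(*)$ each has map length at most $\Delta+2\beta\le\rho/(8h)$. A ball of radius $2h$ in $\Gamma$ thus has map diameter at most $\rho/2$. It cannot contain both points of a twin, so it has at most $s$ vertices.

Now repeatedly grow a ball around a remaining vertex, within the remaining part of $\Gamma$, until the next layer has at most half as many vertices as the ball. Keep the ball, and remove both it and that layer. The radii are below $2h$, because $(3/2)^{2h}>k$. The kept balls have no edges between them, have at most $s$ vertices each, and have at least $4s/3$ vertices in total.

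These balls can be split into two groups with at least $s/3$ vertices each. For the first group, take one ball of size at least $s/3$ if there is one, and otherwise add balls until the total first reaches $s/3$. No edge of $\Gamma$ joins the two groups, a contradiction. ∎

## Appendix A: Proofs

### A.1 Multi-scale Noise

We use a variant of the process of [8]. Let $H=\lceil\log_2T\rceil+1$ and $\sigma=1/(20H)$. For each dyadic interval $I\subseteq\{1,\dots,2^{H-1}\}$, including singletons, draw an independent $\zeta_I\sim\mathcal N(0,\sigma^2)$. Put $Z_t=\sum_{I\ni t}\zeta_I$ for $t\le T$. Each $Z_t$ has variance $1/(400H)$, so

$$\mathbb P\big(\max_t|Z_t|>1/4\big)\le2Te^{-12.5H}<0.001.\tag{4}$$

A *drift* is a sequence $f$ of bounded functions $f_t(y_1,\dots,y_{t-1})$. Let $\mathbb P_f$ be the law of the process $y_t=Z_t+f_t$.

**Lemma 13.** *Let $f,f'$ be drifts. Suppose that along every trajectory $f-f'=\sum_Ic_I\mathbf 1_I$, with coefficients that may depend on the trajectory. Then*
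$$d_{\rm TV}(\mathbb P_f,\mathbb P_{f'})\le\frac1{2\sigma}\Big(\mathbb E_f\sum_Ic_I^2\Big)^{1/2}.$$

*Proof.* The covariance of $Z$ is $\Sigma=\sigma^2\Phi\Phi^\top$, where $\Phi$ is the incidence matrix of rounds and intervals. It is invertible because singletons are included. The map $y\mapsto y-f(y)$ is a composition of shears and preserves volume. So $\mathbb P_f$ has density $\varphi(y-f(y))$, where $\varphi$ is the density of $Z$. With $v=f-f'$,

$$\mathrm{KL}(\mathbb P_f\|\mathbb P_{f'})=\mathbb E_f\big[v^\top\Sigma^{-1}Z+\tfrac12v^\top\Sigma^{-1}v\big].$$

Write $Z=Lg$ with $L$ lower triangular and $g$ standard Gaussian. The first term is $\langle L^{-1}v,g\rangle$. It has mean zero, because $(L^{-1}v)_t$ is determined by $g_1,\dots,g_{t-1}$. For the second term, $v=\Phi c$ and $\Phi^\top(\Phi\Phi^\top)^{-1}\Phi$ is an orthogonal projection, so $v^\top\Sigma^{-1}v\le\|c\|^2/\sigma^2$. Pinsker's inequality completes the proof. ∎

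### A.2 Hidden Clusters

Fix an integer $1\le N\le k$ and numbers $0<\delta<r\le1$. For a labeling $z:K\to\{1,\dots,N\}$ and $i\ne j$, let $\Delta_z(i,j)=\delta$ if $z_i=z_j$, and $\Delta_z(i,j)=r$ otherwise. This is a metric.

**Lemma 14.** *If an algorithm has regret at most $R$ for every $\Delta_z$ and every loss sequence, then*
$$R=\widetilde\Omega\big(\min\{(kr)^{1/3}T^{2/3},\,G\}\big),$$
*where $G=kNr$ under itemized feedback and $G=kN/r$ under aggregate feedback.*

*Proof.* In both cases the minimum is at most

$$\big((kr)^{1/3}T^{2/3}\big)^{3/4}(kN/r)^{1/4}=N^{1/4}\sqrt{kT}.$$

Since $R=\Omega(\sqrt{kT})$, we may assume $k\ge N\ge100$. Let $q_{\max}=N/100$ under itemized feedback, and $q_{\max}=\sigma^2N/(100r^2)$ under aggregate feedback. We will show that for every integer $1\le q\le q_{\max}$,

$$R\ge\min\Big\{\frac{rkq}{100},\ \frac T{320H^{3/2}\sqrt q}\Big\}.\tag{5}$$

This suffices. For $x=\min\{q_{\max},(T/(rk))^{2/3}\}$, the lemma asserts that $R=\widetilde\Omega(rkx)$. If $x\ge1$, this follows from (5) with $q=\lfloor x\rfloor$. If $x<1$, it follows from $rkx\le k\le\sqrt{kT}$.

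To prove (5), assume $R\le rkq/100$ and draw $z$ uniformly. In the *null game* every action has loss $\frac12+Z_t$, clipped to $[0,1]$. We also consider unclipped games, extending the algorithm arbitrarily to all real feedback. By (4), removing the clipping changes probabilities by less than $0.001$. An *$i$-move* is a change of action into or out of $i$.

*Step 1: a neglected action.* Let $F_i$ count the $i$-moves of length $r$, and let $T_i$ count the plays of $i$. In the null game the regret equals the expected movement cost. So $\sum_i\mathbb EF_i\le2R/r$, and also $\sum_iT_i=T$. By averaging, some $i$ has $\mathbb EF_i\le4R/(rk)$ and $\mathbb ET_i\le2T/k$. Fix this $i$. Markov's inequality gives

$$\mathbb P(F_i\ge q/2)\le0.08,\qquad\mathbb P(T_i>T/2)\le0.04.$$

*Step 2: its cluster is not found.* Among the first $q$ $i$-moves (or all of them, if there are fewer), let $V_a$ count those whose other endpoint has label $a$. Then $\sum_aV_a\le q$. We claim that $\mathbb P(V_{z_i}\ge q/2)\le0.1$ in the null game.

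Condition on the algorithm's randomness and on all labels except $z_i$. Let $\mathbb P_a$ denote the unclipped null game with $z_i=a$. Let $\mathbb P_0$ denote the one in which $i$ has a new label of its own.

Under itemized feedback, run $\mathbb P_a$ and $\mathbb P_0$ with the same noise. The runs agree up to and including the choice of the first $i$-move whose other endpoint has label $a$. Hence $\mathbb P_a(V_a\ge1)=\mathbb P_0(V_a\ge1)$. The average of this over $a$ is at most $q/N\le0.01$.

Under aggregate feedback, the sums $y_t$ have drift $\frac12+\Delta_z(i_{t-1},i_t)$. Modify the drift of $\mathbb P_a$ so that it follows the rule of $\mathbb P_0$ after the $q$-th $i$-move. This does not change the law of $V_a$. The two drifts now differ by $r-\delta$ on exactly $V_a$ rounds. Lemma 13, with singleton intervals, gives

$$\frac1N\sum_a\mathbb P_a(V_a\ge q/2)\le\frac1N\sum_a\Big(\mathbb P_0(V_a\ge q/2)+\frac r{2\sigma}\sqrt{\mathbb E_0V_a}\Big)\le\frac2N+\frac r{2\sigma}\sqrt{\frac qN}\le0.07.$$

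Restoring the clipping proves the claim in both models.

If there are at least $q$ $i$-moves, then $F_i\ge q/2$ or $V_{z_i}\ge q/2$. So the event

$$\mathcal A=\{\text{there are fewer than }q\ i\text{-moves, and }T_i\le T/2\}$$

has probability at least $0.78$ in the null game, and at least $0.77$ in the unclipped null game.

*Step 3: an advantage at $i$ goes unnoticed.* In the *planted game*, lower the loss of $i$ in every round by $\epsilon=\sigma/(4\sqrt{Hq})\le1/4$ before clipping. Condition on $z$ and on the algorithm's randomness. In both feedback models the actions are then functions of the past sums $y_t$.

Consider the unclipped planted game, and withdraw the advantage from the $q$-th $i$-move onward. This does not change the probability of $\mathcal A$. The drift now differs from the null drift by $\epsilon$ on a union of at most $q$ intervals. Each of these is a disjoint union of at most $2H$ dyadic intervals. By Lemma 13, the total variation distance from the unclipped null game is at most $\epsilon\sqrt{2Hq}/(2\sigma)<0.18$.

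Therefore, in the planted game, with probability at least $1/2$ the event $\mathcal A$ holds and no loss is clipped. The realized regret is then at least $\epsilon T/2$. It is never negative, because $i$ has the smallest loss in every round. Thus $R\ge\epsilon T/4$, which is the second term of (5). ∎

### A.3 Proof of Theorem 3

Theorem 1 gives the term $R^{\rm kn}(\Delta)$, with $\Delta'=\Delta$. For the other term, fix $0<r<1$ and let $N=N_r(\Delta)$. Put $r'=r$ under itemized feedback, and $r'=\min\{r,N^{3/4}\sqrt{k/T}\}$ under aggregate feedback. Choose $\delta<r'$ below every nonzero distance of $\Delta$, and consider the metrics $\Delta_z$ with parameters $N,\delta,r'$.

We check that $N_\epsilon(\Delta_z)\le N_\epsilon(\Delta)$ for all $\epsilon>0$. For $\epsilon<\delta$ the right side is $k$. For $\delta\le\epsilon<r'$ the left side is at most $N$ and the right side is at least $N$. For $\epsilon\ge r'$ the left side is $1$.

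Now apply Lemma 14. Under itemized feedback it gives $\widetilde\Omega(\min\{(kr)^{1/3}T^{2/3},G^{\rm it}(r)\})$ directly. Under aggregate feedback, the choice of $r'$ ensures that

$$kN/r'\ \ge\ (kr')^{1/3}T^{2/3}=\min\{(kr)^{1/3}T^{2/3},G^{\rm ag}(r)\}.$$

Choosing $r$ to attain at least half the supremum in the definition of $R^{\mathsf f}$ completes the proof. ∎

### A.4 Proof of Corollary 4

For the upper bounds, use Theorem 2. We always have $R^{\mathsf f}\le k^{1/3}T^{2/3}$. Since $N_r\le C/r$, we also have $G^{\rm it}(r)\le kC$ and

$$\min\{(kr)^{1/3}T^{2/3},G^{\rm ag}(r)\}\le\big((kr)^{1/3}T^{2/3}\big)^{3/7}\big((C/r)^{1/4}\sqrt{kT}\big)^{4/7}=C^{1/7}k^{3/7}T^{4/7}.$$

The last expression dominates $\sqrt{kT}$, because $k\le T$.

For the lower bounds, take $\delta<\min\{r,1/k\}$, so that $\mathcal C(\Delta_z)\le\max\{1,rN\}$. First let $r=1$ and $N=\lfloor C\rfloor$. Theorem 1, for a labeling that uses all $N$ labels, gives $\widetilde\Omega(C^{1/3}T^{2/3}+\sqrt{kT})$. Lemma 14 gives $\widetilde\Omega(\min\{k^{1/3}T^{2/3},kC\})$ in both models. This settles itemized feedback.

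For aggregate feedback, let $r=C^{3/7}(k/T)^{2/7}$, so that

$$(kr)^{1/3}T^{2/3}=kC/r^2=C^{1/7}k^{3/7}T^{4/7}.$$

If $r>1$, then $kC\ge k^{1/3}T^{2/3}$ and the previous bound suffices. If $r<C/k$, the displayed quantity is below $C^{1/3}T^{2/3}$. Otherwise, apply Lemma 14 with this $r$ and $N=\lfloor C/r\rfloor\le k$. ∎

## Appendix B: Analysis of the Rotating Tour Algorithm

### B.1 A Single Block

**Lemma 15.** *Condition on the history before a block, and let $\bar\ell$ be the average loss vector over its last $8b$ rounds.*

- *(a) The expected loss over these rounds is $8b\,p\cdot\bar\ell$.*
- *(b) $\mathbb E\tilde\ell=\bar\ell$ and $\mathbb E[p\cdot\tilde\ell^{\,2}]\le2$.*
- *(c) The values $2\xi y_t$ of Step 5 are noisy observations in the sense of Section 4.1.*
- *(d) The movement cost of the block is at most twice the cost of the stage, plus $2$.*

*Proof.* Each position of the word is played exactly once in the last $8b$ rounds, immediately after its cyclic predecessor. Given the word, the round in which it is played is uniform among these rounds. Action $i$ has $8n_i$ positions and $\mathbb En_i=bp(i)$, which gives (a).

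A marked letter follows a copy of itself, so its feedback is a pure loss. Hence $\mathbb E\tilde\ell(i)=\bar\ell(i)\,\mathbb En_i/(bp(i))=\bar\ell(i)$. Since $b\ge k$,

$$\mathbb E[p\cdot\tilde\ell^{\,2}]\le\sum_i\frac{\mathbb En_i^2}{b^2p(i)}\le\sum_i\Big(p(i)+\frac1b\Big)\le2.$$

For (c), both forms of a gadget have the same letter counts, so the round $t$ of its third letter is independent of $\xi$. In that round $y_t=\ell_t(j)+\mathbf 1\{\xi=1\}\Delta(i,j)$. Thus $2\xi y_t$ lies in $[-2,4]$ and has conditional mean $\Delta(i,j)$.

For (d), the block crosses each path edge once and each probe twice. It makes at most two further moves, one to enter the tour and one to close it. ∎

### B.2 Regret Analysis

We use the standard second-order bound for exponential weights [2, 13]. For nonnegative vectors $\tilde\ell_s$, the resulting distributions $p_s$ started from uniform, and any $i^*\in K$,

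$$\sum_s\big(p_s\cdot\tilde\ell_s-\tilde\ell_s(i^*)\big)\le\frac{\ln k}\eta+\eta\sum_sp_s\cdot\tilde\ell_s^{\,2}.\tag{6}$$

*Proof of Theorem 7.* Let $i^*$ be the best action over the whole horizon. Condition on the history at the start of a phase with target $R$. The phase has at most $T/b\le m\le R$ blocks, and $b\le2R^2/T$.

Whether a block is played is determined by the earlier history. We may therefore take expectations in (6) and apply Lemma 15(a) and (b). Over the last $8b$ rounds of all blocks of the phase, the expected loss in excess of that of $i^*$ is at most

$$8b\Big(\frac{\ln k}\eta+2\eta m\Big)\le16R(\ln k+2).$$

The first rounds of the blocks add at most $m\le R$. A final stretch without a full block adds at most $\min\{8b,T\}\le\sqrt{8bT}\le4R$.

Next we bound the movement. If every report bounds the cost of its stage, the stage costs sum to at most $4\Lambda R+2k$, by the stopping rule. Lemma 15(d) then bounds the movement by $O(\Lambda R)$. The opposite event has probability at most $1/T$, and on it the movement is at most $T$. So the phase contributes $O((\Lambda+\log k)R)$ to the expected regret.

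It remains to sum over phases. The targets up to and including the first one that is at least $R^*$ sum to at most $4R^*$. By Definition 6(ii) and Markov's inequality, a phase with $R\ge R^*$ is followed by another with conditional probability at most $1/4$. The expected sum of the targets of all phases that start is therefore at most

$$4R^*+\sum_{j\ge1}4^{-j}\,2^{j+1}R^*=6R^*,$$

which proves the theorem. ∎
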